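# HOW FAR IS THE ADAPTIVE NTK FROM THE NTK? A SHARP KHINTCHINE INEQUALITY FOR BACKPROPAGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the lazy infinite-width limit, Adam replaces the neural tangent kernel (NTK) by a nonlinear operator, the adaptive NTK (ANTK). We ask how different the two can be on the worst dataset. For ReLU MLPs with two hidden layers, the gap is unbounded. With three or more, the $\ell_1$ and $\ell_2$ norms of the gradient are equivalent, uniformly over batches, losses, input dimensions and depths. We also find sharp constants. 1) In a layer with $j$ trained layers above it, the worst cosine between the gradient and its sign is exactly $\frac1\pi\sqrt{j/(j+1)}$, except possibly in a bounded number of layers near the input. 2) For the whole network, the worst cosine tends to $\frac4{5\pi}$ with depth. As a consequence, full-batch Adam attains a $\frac45-o(1)$ fraction of the maximal NTK margin in deep networks, while with two hidden layers this fraction can be arbitrarily small.

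## 1 INTRODUCTION

Littwin & Yang (2023) derived the lazy limit of adaptive optimization. In it the features stay frozen, but the output update is nonlinear in the loss derivative, so training is no longer kernel gradient descent. Their formula does not say how large this departure can be.

The question turns on the *density* $\|g\|_1/(\sqrt P\|g\|_2)$ of the gradient $g\in\mathbb R^P$, which is the cosine between $g$ and $\operatorname{sign}g$. The gradient of one example is dense. A batch gradient, however, is a signed combination of such gradients, and the signs could cancel everything except a few entries. Can some dataset arrange this? We show that it can in the top trained layer, and in no other.

**Key Technical Contribution:** We compare the tangent kernel of each layer with the covariance of the signal backpropagated into it. The comparison holds for every Taylor coefficient, so it survives arbitrary cancellation between examples. Beyond a fixed number of layers it has the optimal constant, uniformly in the remaining depth.

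**Our Contributions:**

1. We determine the worst-case gradient density of individual layers and of deep networks (Theorems 4.1 and 4.2).
2. We separate two hidden layers from three in the margin that Adam attains (Theorem 4.3).
3. We show that at large depth every Adam step is close to a layerwise combination of kernel gradients, uniformly over training histories (Theorem 4.4).

**Paper Organization:** Sections 2 and 3 give background and notation. Section 4 states the results and Section 5 the comparison behind them. Section 6 outlines the arguments, which appear in full in the appendices.

## 2 RELATED WORK

The NTK is due to Jacot et al. (2018). Its adaptive counterpart was derived by Littwin & Yang (2023) and extended by Yang & Littwin (2023), and Malladi et al. (2023) treat sign descent at batch size one. Gradient density enters the analyses of Bernstein et al. (2018) and Li et al. (2024), who measure it and find it to be of constant order. We know of no earlier bound that is uniform over datasets. Sign descent and Adam favor $\ell_\infty$ margins (Gunasekar et al., 2018; Zhang et al., 2024; Gronich & Vardi, 2026), and our treatment of Adam's memory follows the idea of Zhang et al. The closest comparison of margins we know is that of Ji & Telgarsky (2020, Proposition 5.1). For one hidden layer, they turn an NTK margin $\gamma$ into a margin $\gamma^2$ with bounded weights per neuron. We obtain a linear relation from three hidden layers on. This dependence on depth contrasts with the ReLU NTK, whose function space is essentially independent of depth (Bietti & Bach, 2021; Chen & Xu, 2021). From Chen & Xu we borrow the comparison of kernels by singularity analysis, which gives part (a) of Theorem 5.1. The sharp parts need a different argument. The large-depth behavior of ReLU correlations is well known (Hayou et al., 2019; Buchanan et al., 2021). Finally, Zhao et al. (2024) observe in language models that layerwise adaptivity recovers much of Adam's performance.

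## 3 PRELIMINARIES

**The Network:** We use the bias-free MLP of Littwin & Yang (2023) in the ANTK parameterization, with $L\ge2$ hidden layers and trained weights $w^2,\dots,w^L$. Inputs are unit vectors in $\mathbb R^d$, with $d$ arbitrary. The activation is $\phi(x)=\sqrt2\max(x,0)$, where $\sqrt2$ only rescales the output. For standard Gaussians $u,v$ with correlation $\cos\theta$ (Cho & Saul, 2009),

$$\mathbb E\,\phi(u)\phi(v)=\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad \mathbb E\,\phi'(u)\phi'(v)=\kappa'(\cos\theta)=1-\frac\theta\pi .$$

The Taylor coefficients of $\kappa$ are nonnegative and sum to 1. Let $F_k$ be the $k$-th iterate of $\kappa$, and put

$$q_k=F_k(0),\qquad B_l=\prod_{k=l}^{L-1}\kappa'(F_k),\qquad \mathcal K_l=F_{l-1}B_{l-1}=F_{l-1}\,\kappa'(F_{l-1})\,B_l .$$

At infinite width, a rescaled entry of $\nabla_{w^l}f(\xi)$ is represented by

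$$g^l(\xi)=Z^{dh^l(\xi)}Z^{x^{l-1}(\xi)}=G^l(\xi)\,\phi'(h^l(\xi))\,\phi(h^{l-1}(\xi)).\tag{1}$$

Here $G^l,h^l,h^{l-1}$ are independent centered Gaussian fields with covariances $B_l,F_{l-1},F_{l-2}$, evaluated at $\xi^\top\xi'$. The NTK is $\mathcal K=\sum_{l=2}^L\mathcal K_l$.

**Signed Batches:** A batch together with its loss derivatives is a finite signed measure $\chi=\sum_i\chi_i\delta_{\xi_i}$. Its gradient entry in layer $l$ is $X^l_\chi=\sum_i\chi_ig^l(\xi_i)$, and $G^l_\chi$ is defined likewise. For a function $f$ and a kernel $K$, write

$$\langle\chi,f\rangle=\sum_i\chi_if(\xi_i),\qquad (K\chi)(\xi)=\sum_i\chi_iK(\xi_i^\top\xi),\qquad K[\chi]=\langle\chi,K\chi\rangle .$$

Thus $\|X^l_\chi\|_2^2=\mathcal K_l[\chi]$, and the norm in the RKHS of $\mathcal K$ is $\|f\|_{\mathcal H}=\sup_\chi\langle\chi,f\rangle/\sqrt{\mathcal K[\chi]}$. The kernels $\mathcal K_l$, and $B_l$ for $1\le l<L$, have all Taylor coefficients positive, so they are strictly positive definite.

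**Adam and the ANTK:** Adam's update function is

$$Q_t(x_0,\dots,x_t)=\frac{\sum_sa_sx_s}{|x|_t+\epsilon},\qquad |x|_t^2=\sum_s\omega_sx_s^2 .$$

Here $a_s\propto\beta_1^{t-s}$ and $\omega_s\propto\beta_2^{t-s}$ are probability vectors, $\epsilon\ge0$, and $0/0=0$. We assume $\beta_1^2<\beta_2<1$ or $\beta_1=\beta_2=0$. Cauchy–Schwarz then gives $|\sum_sa_sx_s|\le M|x|_t$ with $M=M(\beta_1,\beta_2)$. The ANTK dynamics are $f_{t+1}=f_t-\eta_t\mathcal K_{\rm Adp}(\chi_0,\dots,\chi_t)$, where

$$\mathcal K_{\rm Adp}(\chi_0,\dots,\chi_t)(\xi)=\sum_{l=2}^L\mathbb E\big[g^l(\xi)\,Q_t(X^l_{\chi_0},\dots,X^l_{\chi_t})\big].\tag{2}$$

Our results concern the limiting objects (1) and (2), and we make no finite-width claims. The convergence theorem of Littwin & Yang assumes smoothness that excludes ReLU and $\epsilon=0$. We take their formula as the definition in these cases, as they do for ReLU in their experiments. Constants $c,C>0$ are absolute unless stated otherwise.

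## 4 THE ANTK VERSUS THE NTK

### 4.1 The Density of One Layer

Take two inputs at a small angle $\theta$, with opposite loss derivatives. The gate $\phi'(h^l)$ differs between them on a fraction of order $\theta$ of the neurons, which gives a sparse contribution to the gradient. Each of the $L-l$ later gates contributes the same energy, but a random matrix has spread it over all neurons. So a fraction $(L-l)/(L-l+1)$ of the energy is dense. Our first theorem says that this simple batch is extremal.

Let $D_{l,L}=\inf\|X_\chi^l\|_1/\|X_\chi^l\|_2$, where the infimum is over all $d$ and all $\chi\ne0$.

**Theorem 4.1.** *There is an absolute constant $l_0$ such that*

$$D_{l,L}=\frac1\pi\sqrt{\frac{L-l}{L-l+1}}\qquad\text{for all } l_0\le l\le L .$$

*At every depth, $D_{L,L}=0$, and $D_{l,L}\ge c$ for $2\le l<L$.*

A single example has density $1/\pi$. Far from the two ends of the network, no batch is therefore noticeably sparser than one example.

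### 4.2 The Density of the Network

Sign descent lowers the loss at rate $\Phi(\chi)=\sum_l\|X^l_\chi\|_1$, and gradient descent at rate $\mathcal K[\chi]$. Let $c_L$ and $C_L$ be the best constants, over all $d$ and $\chi$, in

$$c_L\sqrt{(L-1)\mathcal K[\chi]}\ \le\ \Phi(\chi)\ \le\ C_L\sqrt{(L-1)\mathcal K[\chi]} .$$

Cauchy–Schwarz gives $C_L\le1$.

**Theorem 4.2.** *We have $c_2=0$ and $\inf_{L\ge3}c_L>0$. As $L\to\infty$,*

$$c_L\to\frac4{5\pi},\qquad C_L\to\frac1\pi .$$

To read this geometrically, consider the functions produced by entrywise bounded updates,

$$\mathcal Z_L=\Big\{\sum_l\mathbb E[g^l(\cdot)U^l]:\ |U^l|\le1\Big\}.$$

This is a closed convex subset of $\mathcal H$, and its support function at $\mathcal K\chi$ is $\Phi(\chi)$. It therefore lies between the balls of radii $c_L\sqrt{L-1}$ and $C_L\sqrt{L-1}$. For $L=2$ and $d\ge2$ it contains no ball at all. At large depth the ratio of the two radii tends to $4/5$.

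### 4.3 Training with Adam

Fix a finite set of pairwise non-parallel inputs $\xi_i$ with labels $y_i=\pm1$. Let $\gamma(f)=\min_iy_if(\xi_i)/\|f\|_{\mathcal H}$, and let $\gamma^*=\sup_f\gamma(f)>0$ be the maximal NTK margin.

**Theorem 4.3.** *Run (2) from $f_0=0$ on the full-batch loss $\sum_ie^{-y_if(\xi_i)}$, with $\epsilon=0$ and positive steps satisfying $\eta_t\to0$ and $\sum_t\eta_t=\infty$. If $L\ge3$, then*

$$\liminf_{t\to\infty}\gamma(f_t)\ge\frac{c_L}{C_L}\,\gamma^* .$$

*If $L=2$, there are two-point datasets with arbitrarily small $\gamma^*$ on which $\gamma(f_t)\le C(\gamma^*)^2$ for all $t\ge1$.*

By Theorem 4.2, the factor $c_L/C_L$ is bounded below for $L\ge3$ and tends to $4/5$. At large depth we can also describe each step, for arbitrary minibatches and losses.

**Theorem 4.4.** *For all $t$, $\epsilon\ge0$ and $\chi_0,\dots,\chi_t$, there are scalars $\alpha^l_s$ such that*

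$$\Big\|\mathcal K_{\rm Adp}(\chi_0,\dots,\chi_t)-\sum_{l=2}^{L-1}\sum_{s=0}^t\alpha_s^l\,\mathcal K_l\chi_s\Big\|_{\mathcal H}\le CML^{1/3}.$$

*The scalars of layer $l$ depend only on $Q_t$ and the matrix $(\langle\chi_s,B_l\chi_{s'}\rangle)_{s,s'}$. For sign descent with $\chi_t\neq0$, one can take $\alpha^l_t=1/(\pi\sqrt{B_l[\chi_t]})$ and $\alpha_s^l=0$ for $s<t$.*

A sign descent step has norm at least $c_L\sqrt{L-1}$, so its relative error is $O(L^{-1/6})$. The bound is uniform, so the data and the training time may depend on $L$ in any way.

## 5 A COMPARISON THEOREM FOR BACKWARD KERNELS

Write $K\preceq K'$ if $K'-K$ has nonnegative Taylor coefficients at 0. By the Schur product theorem, this implies $K[\chi]\le K'[\chi]$ for all $d$ and $\chi$. The relation is preserved under multiplication by a series $\succeq0$ and under substitution of $F_k$.

**Theorem 5.1.** *There are absolute constants $C_0,l_0$ such that, for $2\le l<L$ and $j=L-l$:*

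*(a) $\mathcal K_l\preceq C_0B_l$;*

*(b) $\mathcal K_l\preceq(1+1/j)\,F_{l-2}B_l$ if $l\ge l_0$;*

*(c) $\mathcal K_l\preceq(1+1/j)\,B_l$ if $l\ge l_0$ and $j\ge l_0$.*

Two merging inputs show that the constant $1+1/j$ cannot be lowered.

## 6 PROOF SKETCH

**Core Insight:** Averaging (1) over the two forward fields leaves a Gaussian, whose $L^1$ and $L^2$ norms are proportional. Averaging can only reduce the $L^1$ norm. Theorem 5.1 shows that it retains a fixed part of the $L^2$ norm, whatever the batch.

**Part 1:** The iterates $F_k$ push the origin toward 1. Theorem 5.1 therefore reduces to the positivity of all derivatives of an explicit function near 1. Cauchy's formula reduces this in turn to the sign of an imaginary part along a branch cut.

**Part 2:** Theorem 5.1 also limits how quickly gradient energy can vary between layers. A reverse Hölder inequality shows that the worst allowed profile is $(l/L)^3$, which yields the factor $4/5$.

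## 7 CONCLUSION

For ReLU MLPs, a third hidden layer makes the geometries of the ANTK and the NTK equivalent. We have not computed $l_0$, and we do not know whether $l_0=2$ works in Theorem 4.1. The factor $4/5$ is sharp in Theorem 4.2, but we do not claim that it is sharp for the margin in Theorem 4.3. Other activations and the $\mu$ limit remain open.

**Appendix organization.** Appendix A proves Theorem 5.1. Appendix B derives the density bounds, and Appendix C treats Adam.

## A FULL PROOF OF THEOREM 5.1

### A.1 Setup and a Helper Lemma

Call $E$ *positive at $q$* if $E^{(r)}(q)\ge0$ for all $r\ge0$. By the chain rule,

$$E\text{ positive at }q_k\quad\Longrightarrow\quad E\circ F_k\succeq0.\tag{3}$$

We use the coordinate $z=\cos\theta$. A small disc about $z=1$, slit along $[1,\infty)$, corresponds to small $\theta$ with $\operatorname{Re}\theta>0$. The upper side of the slit, $z=1+x+i0$, corresponds to $\theta=-i\tau$ with $\tau\asymp\sqrt x$.

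Put $b=1/(3\pi)$. Since $1-\kappa(\cos\theta)=\frac{\theta^2}2(1-2b\theta+O(\theta^2))$, the map $\Lambda(\theta)=\arccos\kappa(\cos\theta)$ extends holomorphically from $\theta>0$ to a neighborhood of 0, with

$$\Lambda(\theta)=\theta-b\theta^2+O(\theta^3).$$

Its iterates $\theta_k$ satisfy $F_k(z)=\cos\theta_k$ and $\kappa'(F_k(z))=1-3b\theta_k$. As $\kappa(z)>z$ on $[0,1)$, we have $q_k\uparrow1$, and the expansion gives $\arccos q_k\sim1/(bk)$. Hence

$$1-q_k=O(k^{-2}),\qquad \kappa'(q_k)=1-\frac{3+o(1)}k.\tag{4}$$

**Lemma A.1.** *Let $R$ be holomorphic on $\{|z-1|<x_0\}\setminus[1,\infty)$, real on $(1-x_0,1)$, and continuous up to the circle and each side of the slit. Suppose that, for some $m>0$, $\operatorname{Im}R(1+x+i0)\ge m\sqrt x$ on the slit and $|R|\le Nm$ on the circle. Then $R^{(r)}(1-t)\ge0$ for all $r\ge1$ and $0<t\le t_0$, where $t_0>0$ depends only on $x_0$ and $N$.*

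*Proof.* For $t\le x_0/4$, Cauchy's formula gives

$$\frac{R^{(r)}(1-t)}{r!}\ge\frac m\pi\int_0^t\frac{\sqrt x\,dx}{(t+x)^{r+1}}-\frac{Nmx_0}{(x_0/2)^{r+1}} .$$

The ratio of the first term to the second is at least $\frac{2t^{3/2}}{3\pi Nx_0}\big(\frac{x_0}{4t}\big)^2$, which exceeds 1 for small $t$. ∎

### A.2 Part (a)

We use the standard transfer theorem (Flajolet & Sedgewick, 2009, Theorem VI.4) in the following form. Suppose $E$ is holomorphic in the unit disc and, near 1, is a holomorphic function of $\sqrt{1-z}$ with expansion $E(1)-a\sqrt{1-z}+\cdots$, where $a\neq0$. For $0<q<1$, the only singularity in $|z-q|\le1-q$ is then $z=1$, and

$$\frac{E^{(r)}(q)}{r!}\sim\frac a{2\sqrt\pi}(1-q)^{1/2-r}r^{-3/2}.$$

Apply this at $q_1=1/\pi$ to

$$H=\kappa'\circ\kappa=1-3b\theta+\cdots,\qquad \tilde H=z\,\kappa'(z)H(z)=1-6b\theta+\cdots .$$

We get $\tilde H^{(r)}(q_1)/H^{(r)}(q_1)\to2$. Every $H^{(r)}(q_1)$ is positive, because $H\succeq0$ is not a polynomial. So $C_0H-\tilde H$ is positive at $q_1$ for some $C_0$. By (3), $(C_0H-\tilde H)\circ F_1\succeq0$. Substituting $F_{l-2}$ and multiplying by $B_{l+1}$ proves (a).

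### A.3 Parts (b) and (c) for Large $j$

For $\nu\in\{0,1\}$ define

$$P=(j+1)z^\nu-jF_1\kappa'(F_1),\qquad \Pi=\prod_{k=2}^{j+1}\kappa'(F_k),\qquad E=P\,\Pi .$$

Then $E\circ F_{l-2}=(j+1)(F_{l-2})^\nu B_l-j\mathcal K_l$. By (3), it suffices to show that $E$ is positive at every point of an interval $[1-t_0,1)$ that does not depend on $j$.

Let $\delta$ be small, let $j\ge1/\delta$, and consider nonzero $\theta$ in

$$\Omega=\{|\theta|\le\delta,\ \operatorname{Re}\theta\ge0\}\cup\{|\theta|\le1/j\}.$$

Implied constants below are independent of $j$ and $\delta$. On $\Omega$ we have $|1+kb\theta|\asymp1+k|\theta|$ for $0\le k\le3j$.

**The iterates.** In the coordinate $w=1/\theta$, the map $\Lambda$ becomes $w\mapsto w+b+O(1/|w|)$, with derivative $1+O(|w|^{-2})$. By induction, $w_k=1/\theta_k$ satisfies

$$|w_k-w-kb|\le Ck|\theta|\qquad(k\le j+1).$$

Indeed, for small $\delta$ this bound gives $|w_k|\ge\frac12|w+kb|\ge c(|w|+k)$, so the next error is at most $C|\theta|$. It follows that

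$$\frac{dw_k}{dw}=\prod_{i<k}\big(1+O((|w|+i)^{-2})\big)=1+O(|\theta|).$$

Returning to $\theta$, we obtain

$$\theta_k=\frac{\theta\,(1+O(|\theta|))}{1+kb\theta},\qquad \frac{d\theta_k}{d\theta}=\frac{1+O(|\theta|)}{(1+kb\theta)^2}.$$

**The derivative of $E$.** Put $v=jb\theta$. These estimates give

$$\partial_\theta\log\Pi=-3b\sum_{k=0}^{j-1}\frac{1+O(|\theta|)}{(1+kb\theta)(1+(k+1)b\theta)}=-\frac{3jb}{1+v}\,(1+O(|\theta|)).$$

Here the main terms telescope, and the sum of their moduli is $O(j/|1+v|)$. Also,

$$P=1+3v+O(j|\theta|^2)=(1+3v)(1+O(|\theta|)),\qquad \partial_\theta P=3jb\,(1+O(|\theta|)).$$

Therefore $dE/dz=\Pi R$, where

$$R=-\frac{3jb}{\sin\theta}\Big(1-\frac{1+3v}{1+v}+O(|\theta|)\Big)=\frac{6j^2b^2}{1+jb\theta}+O(j).\tag{5}$$

The remainder is bounded, so it extends holomorphically to $\theta=0$. It is real for real $\theta$.

**The sign on the slit.** At $\theta=-i\tau$, the main term of (5) has imaginary part $6j^3b^3\tau/(1+j^2b^2\tau^2)$. There are two ranges.

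- For $\tau\le1/(2j)$, this is at least $cj^3\tau$. Cauchy's estimate on $|\theta|\le1/j$ bounds the imaginary part of the remainder by $Cj^2\tau$.
- For $1/(2j)\le\tau\le\delta$, it is at least $cj/\tau$, while the remainder is at most $Cj$.

Fix $\delta$ small and then $j_0$ large. For $j\ge j_0$ we get $\operatorname{Im}R\ge cj\tau$ for all $0<\tau\le\delta$. For real $0<\theta\le\delta$ we also have $P>0$ and $R>0$, since the main term of (5) is at least $c\min(j^2,j/\delta)$.

Choose $x_0$ so that the slit disc corresponds to a subset of $|\theta|<\delta$. On its bounding circle, $|R|\le C(x_0)j$. Lemma A.1 applies with $m=cj$, so $R$ is positive on an interval $[1-t_0,1)$ independent of $j$. Since $\Pi\succeq0$, $E'=\Pi R$ and $E>0$ there, $E$ is positive on the same interval.

### A.4 Part (b) for $j<j_0$

Fix $j$ and take $\nu=1$. From $\theta_k=\theta-kb\theta^2+O(\theta^3)$,

$$P=1+3jb\theta-(\tfrac12+3jb^2)\theta^2+O(\theta^3),\qquad \log\Pi=-3jb\theta+\tfrac32j^2b^2\theta^2+O(\theta^3).$$

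Thus $E=1-a\theta^2+a'\theta^3+O(\theta^4)$, with $a=\frac12+3j(j+1)b^2>0$ and $a'$ real. Consequently

$$E\circ F_k=1-a\theta^2+(a'+2kba)\theta^3+O(\theta^4).$$

Fix $k$ with $a''=a'+2kba>0$. Then $R=\frac d{dz}(E\circ F_k)=2a-3a''\theta+O(\theta^2)$ has imaginary part $3a''\tau+O(\tau^2)$ on the slit. Lemma A.1 applies on a small disc, and both $R$ and $E\circ F_k$ have positive values near 1. Hence $E\circ F_k$ is positive at all points close enough to 1. By (3), $E\circ F_{l-2}\succeq0$ for all large $l$.

Only finitely many $j$ occur here, so a single $l_0\ge j_0$ covers them together with Section A.3. ∎

## B PROOFS OF THEOREM 4.1 AND THEOREM 4.2

### B.1 Proof of Theorem 4.1

**Lower bounds.** For a standard Gaussian argument, $\mathbb E\phi'=1/\sqrt2$ and $\mathbb E\phi=1/\sqrt\pi$. Jensen's inequality over $h^l$ and $h^{l-1}$ gives

$$\|X^l_\chi\|_1\ge\frac1{\sqrt{2\pi}}\,\mathbb E|G^l_\chi|=\frac1\pi\sqrt{B_l[\chi]}.\tag{6}$$

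With Theorem 5.1(a), this proves $D_{l,L}\ge c$ for $l<L$.

For the sharp bound, apply Jensen's inequality over $h^l$ only. Then use the symmetry of $h^{l-1}$ and the identity $\phi(u)-\phi(-u)=\sqrt2u$ to get

$$\|X^l_\chi\|_1\ge\frac12\,\mathbb E\Big|\sum_i\chi_iG^l(\xi_i)h^{l-1}(\xi_i)\Big|.$$

By the singular value decomposition, the sum has the law of $\sum_ks_k\zeta_k\zeta_k'$, with independent standard Gaussians and $\sum_ks_k^2=(F_{l-2}B_l)[\chi]$. By convexity of the Euclidean norm, its mean absolute value is

$$\sqrt{2/\pi}\ \mathbb E\big\|(s_k|\zeta_k|)_k\big\|\ge\frac2\pi\|s\|.$$

So $\|X^l_\chi\|_1\ge\frac1\pi\sqrt{(F_{l-2}B_l)[\chi]}$, and Theorem 5.1(b) gives the claimed lower bound.

**Upper bound.** Let $\chi=\delta_\xi-\delta_{\xi'}$ with angle $\theta\to0$, keeping $l$ and $j=L-l$ fixed. Then

$$B_l[\chi]=\frac{2j\theta}\pi+O(\theta^2),\qquad \mathcal K_l[\chi]=\frac{2(j+1)\theta}\pi+O(\theta^2).$$

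The values of $\phi'(h^l)\phi(h^{l-1})$ at the two inputs differ by $O(\theta)$ in $L^1$. So $X_\chi^l$ is within $O(\theta)$ in $L^1$ of $G^l_\chi\,\phi'(h^l(\xi))\phi(h^{l-1}(\xi))$, and

$$\|X^l_\chi\|_1=\frac1\pi\sqrt{B_l[\chi]}+O(\theta).\tag{7}$$

The density tends to $\frac1\pi\sqrt{j/(j+1)}$, including when $j=0$. ∎

### B.2 Helper Lemmas

For $2\le l<L$, put $e_l=\big(\frac1l+\frac1{L-l}\big)^{1/2}$.

**Lemma B.1.** *On an enlarged probability space there is $S\ge0$, independent of $G^l$, with $\mathbb ES^2=1$ and $\mathbb ES=1/\sqrt{2\pi}$, such that for all $\chi$,*

$$\|X_\chi^l-SG^l_\chi\|_2\le Ce_l\sqrt{B_l[\chi]}\le C'e_l\|X^l_\chi\|_2 .$$

*Proof.* Since $F_k-q_k\succeq0$, we can write $h^l=\sqrt{q_{l-1}}\,\zeta+\tilde h^l$ and $h^{l-1}=\sqrt{q_{l-2}}\,\zeta'+\tilde h^{l-1}$. Here $\zeta,\zeta'$ are standard Gaussians, and all components are independent. Let $S=\phi'(\zeta)\phi(\zeta')$. Then

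$$\|X_\chi^l-SG^l_\chi\|_2^2=\mathcal K_l[\chi]+(1-2\lambda)B_l[\chi],\qquad \lambda=\kappa'(\sqrt{q_{l-1}})\,\kappa(\sqrt{q_{l-2}}).$$

By (4), $\lambda=1-O(1/l)$. Parts (a) and (c) of Theorem 5.1 together give $\mathcal K_l\preceq(1+Ce_l^2)B_l$. This proves the first inequality. The second follows from $\mathcal K_l\succeq q_{l-1}\kappa'(q_{l-1})B_l\succeq B_l/(2\pi)$. ∎

The next lemma is a variant of Berwald's inequality for concave functions, proved by the classical single-crossing argument.

**Lemma B.2.** *Let $u>0$ be bounded and continuous on $(0,1)$, with $u(s)/s$ nonincreasing and $u(s)/(1-s)$ nondecreasing. Then $\int u^{3/2}\ge\frac45\big(\int u^3\big)^{1/2}$.*

*Proof.* Let $m(\lambda)=|\{u<\lambda\}|$, and take $\lambda<\lambda'<\sup u$. Each component $(s_1,s_2)$ of $\{u<\lambda'\}$ has an endpoint in $(0,1)$ at which $u=\lambda'$. By symmetry, suppose it is $s_2$. On that component,

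$$u(s)\ge\lambda'\frac s{s_2}\ge\lambda'\frac{s-s_1}{s_2-s_1},$$

so $\{u<\lambda\}$ fills at most a fraction $\lambda/\lambda'$ of it. Thus $m(\lambda)/\lambda$ is nondecreasing on $(0,\sup u)$.

Choose $u_0(s)=\tau s$ with $\int u_0^{3/2}=\int u^{3/2}$. Its distribution function is $m_0(\lambda)=\min(\lambda/\tau,1)$. By the monotonicity just shown, there is $\lambda_*\ge0$ with $(\lambda-\lambda_*)(m-m_0)\ge0$ almost everywhere. Hence

$$\int u_0^3-\int u^3=\int_0^\infty3\lambda^2(m-m_0)\,d\lambda\ge3\lambda_*^{3/2}\int_0^\infty\lambda^{1/2}(m-m_0)\,d\lambda=0 .$$

The claim follows because $u_0$ satisfies it with equality. ∎

### B.3 Proof of Theorem 4.2

**Fixed depth.** We have $c_2=D_{2,2}=0$. Let $L\ge3$ and write $p_l=B_l[\chi]$. In $\kappa(z)\preceq\kappa(0)+z\kappa'(z)$, substitute $F_{L-2}$ and multiply by $B_{L-1}$. This gives

$$\mathcal K_L\preceq B_{L-1}/\pi+\mathcal K_{L-1}\preceq CB_{L-1}.\tag{8}$$

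Together with Theorem 5.1(a) and (6), we get $\mathcal K[\chi]\le C\sum_{l=2}^{L-1}p_l\le C'\Phi(\chi)^2$. So $c_L>0$ for each $L\ge3$, and uniform positivity will follow from the limit.

**The limit of $C_L$.** A single input gives $C_L\ge1/\pi$. Lemma B.1 gives $\|X^l_\chi\|_1\le(1/\pi+Ce_l)\|X^l_\chi\|_2$, which also holds for $l=L$ with $e_L=1$. By Cauchy–Schwarz, $C_L\le1/\pi+C\sqrt{(\log L)/L}$.

**The upper bound on $c_L$.** Let $\chi$ be the uniform probability measure on $m$ orthonormal inputs. As $m\to\infty$, $K[\chi]\to K(0)$ for each kernel $K$. By (4), the numbers $B_l(0),\mathcal K_l(0)\in[0,1]$ both tend to $s^3$ when $l/L\to s\in(0,1)$. Lemma B.1 and dominated convergence give

$$\limsup_{L\to\infty}c_L\le\frac1\pi\,\frac{\int_0^1s^{3/2}\,ds}{(\int_0^1s^3\,ds)^{1/2}}=\frac4{5\pi}.$$

**The lower bound on $c_L$.** Take any sequence of depths $L\to\infty$ and nonzero batches, normalized so that $\max_{2\le l<L}p_l=1$. For $2\le l<L$, the definitions and Theorem 5.1 give

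$$p_{l-1}\ge\kappa'(q_{l-1})\,p_l,\qquad q_{l-1}\,p_{l-1}\le\mathcal K_l[\chi]\le\Big(1+\frac1{L-l}\Big)p_l,\tag{9}$$

where the last factor is replaced by $C_0$ if $\min(l,L-l)<l_0$.

These inequalities imply $p_{\lceil L/2\rceil}\ge c$. If the maximum lies above $L/2$, iterate the first inequality and use (4). Otherwise iterate the second, using $\prod_{k\ge1}q_k>0$.

By (4) and (9), the increments of $\log p_l$ are $O(1/L)$ while $l/L$ stays in a compact subset of $(0,1)$. Along a subsequence, $p_{\lceil sL\rceil}$ therefore converges to a continuous function $p(s)\in(0,1]$. Passing to the limit in (9) shows that $p(s)/s^3$ is nonincreasing and $p(s)/(1-s)$ is nondecreasing. By (6), (8), (9) and dominated convergence,

$$\liminf\frac{\Phi(\chi)}L\ge\frac1\pi\int\sqrt p,\qquad \limsup\frac{\mathcal K[\chi]}L\le\int p .$$

Lemma B.2 with $u=p^{1/3}$ now gives $\liminf c_L\ge\frac4{5\pi}$. ∎

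## C PROOFS OF THEOREM 4.3 AND THEOREM 4.4

### C.1 Proof of Theorem 4.3

First let $L\ge3$. In this case constants may depend on the data, the depth and the optimizer, and $o(1)$ refers to $t\to\infty$. Let $\mathcal L_t$ be the loss, so that $\chi_{t,i}=-y_ie^{-y_if_t(\xi_i)}$. In a given layer, write $X=X^l_{\chi_t}$ and $Y=\sum_i|\chi_{t,i}\,g^l(\xi_i)|$, and let $Q$ be the value of $Q_t$.

**Adam tracks the sign.** Since $|Q|\le M$, each output changes by $O(\eta_t)$ per step. So $\chi_{t-s,i}/\chi_{t,i}\to1$ for each fixed $s$, and these ratios are at most $C_\delta e^{\delta s}$ for every $\delta>0$. Apply dominated convergence against Adam's geometric weights. It shows that the numerator of $Q$ is within $o(1)Y$ of $X$, and the denominator is within $o(1)Y$ of $|X|$, with a deterministic $o(1)$. Therefore

$$\big|\,Q|X|-X\,\big|\le o(1)\,Y.\tag{10}$$

**Growth of the margin.** By (10) and $\mathbb EY=\mathcal L_t/\pi$, we have $\mathbb E[XQ]\ge\|X\|_1-o(1)\mathcal L_t$. For any $f$,

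$$\min_iy_if(\xi_i)\le-\langle\chi_t,f\rangle/\mathcal L_t\le\|f\|_{\mathcal H}\sqrt{\mathcal K[\chi_t]}/\mathcal L_t,$$

so $\sqrt{\mathcal K[\chi_t]}\ge\gamma^*\mathcal L_t$. Since log-sum-exp has a bounded Hessian,

$$\log\mathcal L_{t+1}\le\log\mathcal L_t-\eta_t\big(c_L\sqrt{L-1}\,\gamma^*-o(1)\big).$$

Summing, with $T_t=\sum_{s<t}\eta_s$, gives

$$\min_iy_if_t(\xi_i)\ge-\log\mathcal L_t\ge\big(c_L\sqrt{L-1}\,\gamma^*-o(1)\big)T_t.\tag{11}$$

**Growth of the norm.** Let $V=(G^l(\xi_i))_i$ if $l<L$, and $V=(h^{L-1}(\xi_i))_i$ if $l=L$. This Gaussian vector is nondegenerate. In the second case this holds because the inputs are non-parallel and all even coefficients of $F_{L-2}$ are positive.

Condition on the other two fields. On $\{Y>0\}$ we have $X=a^\top V$ and $Y\le\|a\|\|V\|$, where $a$ belongs to a fixed list of nonzero vectors, at most one per activation pattern. Consequently

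$$\mathbb P(Y>0,\ |X|\le\tau Y)\to0\quad\text{as }\tau\to0,\text{ uniformly in }t .$$

On $\{Y=0\}$ we have $Q=0$, and on $\{|X|>\tau Y\}$ inequality (10) gives $|Q|\le1+o(1)/\tau$. Thus $Q$ is within $o(1)$ in $L^2$ of a variable bounded by 1. The update is then within $o(1)$ of $\mathcal Z_L$ in $\mathcal H$, so $\|f_t\|_{\mathcal H}\le(C_L\sqrt{L-1}+o(1))T_t$. Combining this with (11) proves the first claim.

**Two hidden layers.** Fix orthonormal $\xi',e$ and let $\xi=\xi'\cos\theta+e\sin\theta$. Label $\xi$ by $+1$ and $\xi'$ by $-1$. Put $\chi=\delta_\xi-\delta_{\xi'}$ and $f_*=\mathbb E[g^2(\cdot)\operatorname{sign}X^2_\chi]$.

Reflection symmetry gives $f_*(\xi)=-f_*(\xi')=\frac12\|X^2_\chi\|_1$, which is $O(\theta)$ by (7). By induction, every $\chi_t$ is a negative multiple of $\chi$, and every $f_t$ with $t\ge1$ is a positive multiple of $f_*$.

Let $A=\{h^1(\xi')>0,\ h^2(\xi')>0\}$. The field $G^2$ is constant in the input and $h^1$ is linear. So as $\theta\to0$, $\operatorname{sign}X^2_\chi\to\mathbf 1_A\operatorname{sign}(G^2h^1(e))$ in probability. Hence

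$$\|f_*\|_{\mathcal H}\ge f_*(e)\to\mathbb E\big[|g^2(e)|\mathbf 1_A\big]>0,$$

and $\gamma(f_t)=O(\theta)$. On the other hand, $\gamma^*=\frac12\sqrt{\mathcal K[\chi]}\asymp\sqrt\theta$, attained by $\mathcal K\chi$. ∎

### C.2 Proof of Theorem 4.4

Fix $l<L$ and drop its superscript. Let $\bar X_\chi=SG_\chi$ be as in Lemma B.1. Let $\mathbf X,\bar{\mathbf X},\mathbf G$ collect the values at $\chi_0,\dots,\chi_t$, and put $\sigma^2=\mathbb E|\mathbf G|_t^2$. We may assume $\sigma>0$, since otherwise the update vanishes.

**Replacing $\mathbf X$ by $\bar{\mathbf X}$.** The definition of $Q_t$ gives $|Q_t(x)-Q_t(y)|\le2M\min(1,|x-y|_t/|y|_t)$. Therefore

$$S\,|Q_t(\mathbf X)-Q_t(\bar{\mathbf X})|\le2M\min\big(S,\ |\mathbf X-\bar{\mathbf X}|_t/|\mathbf G|_t\big).$$

Write $|\mathbf G|_t^2/\sigma^2=\sum_k\lambda_k\zeta_k^2$, with independent standard Gaussians $\zeta_k$ and $\sum_k\lambda_k=1$. The exponential Markov inequality gives

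$$\mathbb P(|\mathbf G|_t\le\tau\sigma)\le e^{1/2}\prod_k(1+\lambda_k/\tau^2)^{-1/2}\le2\tau .$$

Split on this event, which is independent of $S$, and use Lemma B.1. The minimum above then has second moment at most $2\tau+Ce_l^2/\tau^2$. Take $\tau=e_l^{2/3}$. For any test batch $\psi$, Cauchy–Schwarz and Lemma B.1 yield

$$\big|\mathbb E[X_\psi Q_t(\mathbf X)]-\mathbb E[\bar X_\psi Q_t(\bar{\mathbf X})]\big|\le CMe_l^{1/3}\|X_\psi\|_2.\tag{12}$$

**Gaussian regression.** Choose $\alpha=\sum_s\alpha_s\chi_s$ so that $\bar X_\alpha$ is the orthogonal projection of $Q_t(\bar{\mathbf X})$ onto the span of the $\bar X_{\chi_s}$. The coefficients can be chosen to depend only on $Q_t$ and the covariance of $\mathbf G$, and $\|\bar X_\alpha\|_2\le M$.

The variable $G_\psi$ is a linear function of $\mathbf G$ plus a centered variable independent of $(S,\mathbf G)$. Hence $\mathbb E[\bar X_\psi Q_t(\bar{\mathbf X})]=\mathbb E[\bar X_\psi\bar X_\alpha]$. Lemma B.1, applied to both $\psi$ and $\alpha$, gives

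$$\big|\mathbb E[\bar X_\psi\bar X_\alpha]-\langle\psi,\mathcal K_l\alpha\rangle\big|\le CMe_l\|X_\psi\|_2.\tag{13}$$

For sign descent, the same argument using only $\chi_t$ gives $\alpha_t=\|\bar X_{\chi_t}\|_1/\|\bar X_{\chi_t}\|_2^2=1/(\pi\sqrt{B_l[\chi_t]})$.

**Summing over layers.** Layer $L$ contributes at most $M\|X^L_\psi\|_2$. By (12), (13) and Cauchy–Schwarz, the total error tested against $\psi$ is at most

$$CM\Big(1+\sum_{l=2}^{L-1}e_l^{2/3}\Big)^{1/2}\sqrt{\mathcal K[\psi]}\le C'ML^{1/3}\sqrt{\mathcal K[\psi]} .$$

Taking the supremum over $\psi$ completes the proof. ∎
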